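\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumerate,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[lemma]{Setting}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nets}{\mathbf{N}}
\newcommand{\BM}{\mathbf{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\tf}{\tilde f}
\newcommand{\tg}{\tilde g}
\newcommand{\eps}{\varepsilon}

\title{A short proof that rectified deep neural networks\\
overcome the curse of dimensionality\\
for semilinear heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

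\begin{document}
\maketitle

\begin{abstract}
Hutzenthaler, Jentzen, Kruse, and Nguyen showed that if the data of a semilinear
heat equation with Lipschitz nonlinearity can be approximated by rectified deep
neural networks whose size is polynomial in the dimension and in the reciprocal
accuracy, then so can the solution. Their proof and its later variants build on
the error theory of full history recursive multilevel Picard approximations and
on a stability theory for the equation. We give a short, self-contained proof
that needs neither. It uses a two-term recursion: average a fixed number of
independent copies of the current approximation and add one correction. A single
weighted estimate yields the existence and uniqueness of the solution, its
growth, and the convergence of the recursion for inexact data. We obtain the
theorem under its original hypotheses, with the exponent of the reciprocal
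accuracy lowered by two.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Simulations such as those of Han et al.~\cite{HJE} suggest that deep neural
networks (DNNs) can approximate solutions of partial differential equations
(PDEs) without the \emph{curse of dimensionality}, that is, with a number of
parameters polynomial in the dimension $d$ and in the reciprocal of the accuracy
$\eps$. For classes of linear PDEs this was proved by Grohs et al.~\cite{GHJW}
and Jentzen et al.~\cite{JSW}. The first such result for nonlinear PDEs is due to
Hutzenthaler, Jentzen, Kruse, and Nguyen \cite[Theorem~4.1]{HJKN} and concerns
semilinear heat equations. It has since been extended to other differential
operators, error norms, and activation functions \cite{AJKKP,CHW,NN24} and to
residual networks \cite{MS,NN26}. Every proof known to us passes through full
history recursive multilevel Picard (MLP) approximations \cite{EHJK,HJKNW}, whose
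error analysis is a subject of its own; see also \cite{GJW}.

This article gives a direct proof of \cite[Theorem~4.1]{HJKN}. Our main result,
Theorem~\ref{thm:main} below, has the same hypotheses as that theorem, and it
improves the factor $\eps^{-(4+2\alpha+\beta+\gamma)}$ in the bound on the number
of parameters to $\eps^{-(2+2\alpha+\beta+\gamma)}$. Its proof uses only Banach's
fixed point theorem and elementary integration theory.

We first state a special case, which is \cite[Theorem~1.1]{HJKN}. Throughout,
$\N=\{1,2,\dots\}$, $|\cdot|$ is the Euclidean norm, and $z^+$ is the
componentwise positive part of a vector $z$. The set $\Nets$ of DNNs consists of
all
\[
\Phi=((W_1,b_1),\dots,(W_{H+1},b_{H+1}))\in
\prod_{n=1}^{H+1}\bigl(\R^{k_n\times k_{n-1}}\times\R^{k_n}\bigr),
\qquad H,k_0,\dots,k_{H+1}\in\N.
\]
Such a $\Phi$ has $H$ hidden layers. It realizes the function
$\cR(\Phi)\colon\R^{k_0}\to\R^{k_{H+1}}$ that sends $x_0$ to
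$W_{H+1}x_H+b_{H+1}$, where $x_n=(W_nx_{n-1}+b_n)^+$ for $1\le n\le H$. Its
number of parameters, number of layers, and width are
\[
\cP(\Phi)=\sum_{n=1}^{H+1}k_n(k_{n-1}+1),\qquad
\cL(\Phi)=H+2,\qquad \cW(\Phi)=\max\{k_0,\dots,k_{H+1}\}.
\]

\begin{theorem}\label{thm:intro}
Let $T,\kappa\in(0,\infty)$ and let $f\colon\R\to\R$ be Lipschitz continuous. For
$d\in\N$, $\eps\in(0,1]$ let $g_d\in C(\R^d,\R)$ and $\fg_{d,\eps}\in\Nets$
satisfy $\cR(\fg_{d,\eps})\in C(\R^d,\R)$,
$\cP(\fg_{d,\eps})\le\kappa d^\kappa\eps^{-\kappa}$, and, for all $x\in\R^d$,
\[
|\cR(\fg_{d,\eps})(x)|\le\kappa d^\kappa(1+|x|^\kappa),\qquad
|g_d(x)-\cR(\fg_{d,\eps})(x)|\le\eps\kappa d^\kappa(1+|x|^\kappa).
\]
For $d\in\N$ let $u_d\in C^{1,2}([0,T]\times\R^d,\R)$ grow at most polynomially
(with constant and exponent that may depend on $d$) and satisfy
$u_d(0,\cdot)=g_d$ and
\begin{equation}\label{eq:pde}
\partial_tu_d=\Delta_xu_d+f(u_d)\qquad\text{on }(0,T)\times\R^d.
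\end{equation}
Then there is $\eta\in(0,\infty)$ such that for all $d\in\N$, $\eps\in(0,1]$ some
$\Psi_{d,\eps}\in\Nets$ satisfies $\cR(\Psi_{d,\eps})\in C(\R^d,\R)$,
$\cP(\Psi_{d,\eps})\le\eta d^\eta\eps^{-\eta}$, and
\[
\Bigl[\int_{[0,1]^d}|u_d(T,x)-\cR(\Psi_{d,\eps})(x)|^2\,dx\Bigr]^{1/2}\le\eps.
\]
\end{theorem}

Theorem~\ref{thm:intro} follows by applying Corollary~\ref{cor:general} below to
the functions $(t,x)\mapsto u_d(T-t/2,x)$, with time horizon $2T$ and
nonlinearity $f/2$.

The idea of the proof is as follows. The PDE can be written as
$u=\E[Gg+Sf(u)]$, where $G$ and $S$ are random linear operators that evaluate
their argument at one random point. Let $\tf$ and $\tg$ be networks that
approximate $f$ and $g$ to accuracy $\delta$. Starting from $U_0=0$ and
$U_1=G\tg+S\tf(U_0)$, we put
\begin{equation}\label{eq:idea}
U_{n+1}=\bigl(\text{average of $M$ independent copies of }U_n\bigr)
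+S\bigl(\tf(U_n)-\tf(U_{n-1})\bigr).
\end{equation}
The first term reduces the variance and keeps the mean. The second advances the
mean by one Picard step. In a suitably weighted norm the map $V\mapsto S\tf(V)$
has an arbitrarily small Lipschitz constant $\rho$, even before expectations are
taken. The triangle inequality therefore shows that the errors $e_n=\|U_n-u\|$
satisfy
\begin{equation}\label{eq:idea2}
e_{n+1}\le M^{-1/2}e_n+\rho\,(e_n+2e_{n-1})+O(\delta).
\end{equation}
So the error decays geometrically down to order $\delta$, while each realization
of $U_n$ is a network whose size grows only geometrically in $n$.

Inequality \eqref{eq:idea2} replaces three parts of the argument in \cite{HJKN},
all of which are still present in the recent proof for residual networks in
\cite{MS}.
\begin{enumerate}[(a)]
\item The MLP error theorem \cite[Theorem~3.5]{HJKNW}. We have no sum over all
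earlier levels, no independence between levels, and no scale of norms.
\item The moment and stability estimates \cite[Lemmas~2.2 and~2.3]{HJKN}. We
compare $U_n$ directly with $u$. The PDE with data $\tf,\tg$ is never introduced,
and Gronwall's inequality is not used.
\item The balancing of superexponential error and size bounds. It is needed in
\cite{HJKN} because $M$ grows with the number of levels. Here $M$ depends neither
on $\eps$ nor on $d$.
\end{enumerate}

The argument owes much to earlier work. Unrolling \eqref{eq:idea} gives a
telescoping estimator of MLP type. The underlying principle is thus that of
\cite{EHJK,HJKNW}, which builds on multilevel Monte Carlo \cite{Gil,Hei}. What we
contribute is the two-term form, which we have not seen used for this problem,
and the analysis it permits. Updating an estimator by one sampled difference is
familiar from stochastic optimization \cite{SARAH}. Exponential weights in time
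go back to Bielecki \cite{Bie}, weighted supremum norms are used for stochastic
fixed point equations and MLP approximations in \cite{BGHJ,HJKN2}, and full
history schemes with fixed $M$ appear for contractive problems in
\cite{BGJ,BJKK}. As in \cite{GHJW,HJKN,JSW} we obtain the network by fixing one
realization, and as in \cite{HJKN} we approximate $f$ by interpolation. Finally,
we add networks in series rather than in parallel. This device is standard
\cite{DDFHP,Yar}, and it was applied to MLP approximations, for residual
networks, in \cite{MS,NN26}. It is the reason for the better exponent.

The article has three further sections. Section~\ref{sec:rec} solves the fixed
point equation and bounds the error of \eqref{eq:idea}. Section~\ref{sec:dnn}
represents the realizations of \eqref{eq:idea} by DNNs. Section~\ref{sec:main}
combines the two.

\section{An error estimate for a two-term recursion}\label{sec:rec}

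\subsection{Setting}

\begin{setting}\label{set:rec}
Let $d,p,N\in\N$, $q,m\in\N\cap[2,\infty)$, $T\in[0,\infty)$, $B\in[1,\infty)$,
and put
\[
\delta=m^{-N},\qquad M=4m^2,\qquad \rho=\frac1{12m^2},\qquad
w(x)=d\,(d+|x|)\quad(x\in\R^d).
\]
Let $f,\tf\colon\R\to\R$ be $B$-Lipschitz, let $g,\tg\in C(\R^d,\R)$, and assume
for all $y\in\R$ that
\begin{equation}\label{eq:data}
|f(0)|\le B,\quad |g|\le Bw^p,\quad
|\tf(y)-f(y)|\le B\delta(1+y^2),\quad |\tg-g|\le B\delta w^{pq}.
\end{equation}

Fix a sequence of independent \emph{samples}, each a pair $(\tau,Z)$ of a uniform
random variable $\tau$ in $[0,1]$ and an independent standard normal vector
$Z=(Z_1,\dots,Z_d)$. A \emph{field} $V$ is a continuous real function of
$(t,x)\in[0,T]\times\R^d$ and of finitely many samples; we omit the samples from
the notation. For $\varphi\in C(\R^d,\R)$ and a field $V$ define the fields
\begin{align*}
(G\varphi)(t,x)&=\varphi\bigl(x+\sqrt{T-t}\,Z\bigr),\\
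(SV)(t,x)&=(T-t)\,V\bigl(t+(T-t)\tau,\ x+\sqrt{(T-t)\tau}\,Z\bigr),\\
AV&=\tfrac1M\bigl(V^{(1)}+\dots+V^{(M)}\bigr).
\end{align*}
Here $(\tau,Z)$ is, at each use, a sample not used before, and
$V^{(1)},\dots,V^{(M)}$ are independent copies of $V$, obtained by replacing its
samples with unused ones. Let
\begin{equation}\label{eq:rec}
U_0=0,\quad U_1=G\tg+S\tf(U_0),\quad
U_{n+1}=AU_n+S\bigl(\tf(U_n)-\tf(U_{n-1})\bigr)\quad(n\in\N).
\end{equation}
Finally, put $\mu=(\E[(1+\sqrt T|Z_1|)^{2pq}])^{1/2}$,
$\lambda=1+T(\mu B/\rho)^2$, $R=\mu Be^{\lambda T}$, and
\[
\|V\|_r=\sup_{t\in[0,T],\,x\in\R^d}
\frac{(\E[|V(t,x)|^2])^{1/2}}{e^{\lambda(T-t)}\,w(x)^r},\qquad r\in\{p,pq\}.
\]
\end{setting}

The constants $\mu,\lambda,R$ are at least $1$ and depend neither on $d$ nor on
$N$. Expectations of fields are taken pointwise in $(t,x)$. We will use without
comment that $\|1\|_r\le1$, $\|V\|_{pq}\le\|V\|_p$, and $\|\E V\|_r\le\|V\|_r$.

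\subsection{A contraction estimate}

\begin{lemma}[$S$ is small]\label{lem:small}
Assume Setting~\ref{set:rec}, let $r\in\{p,pq\}$, $\varphi\in C(\R^d,\R)$, and
let $V$ be a field. Then
\[
\|G\varphi\|_r\le\mu\sup_{x\in\R^d}\frac{|\varphi(x)|}{w(x)^r}
\qquad\text{and}\qquad \|SV\|_r\le\frac\rho B\,\|V\|_r.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $s\in[0,T]$. Since $w\ge d^2$,
\[
w(x+\sqrt sZ)\le w(x)+d\sqrt T\sum_{i=1}^d|Z_i|
\le w(x)\cdot\frac1d\sum_{i=1}^d\bigl(1+\sqrt T|Z_i|\bigr).
\]
Jensen's inequality now gives $\E[w(x+\sqrt sZ)^{2r}]\le\mu^2w(x)^{2r}$, and the
first bound follows. As the sample used by $S$ is independent of $V$, Fubini's
theorem yields
\begin{align*}
\E[|(SV)(t,x)|^2]
&=(T-t)\int_t^T\E\bigl[|V(s,x+\sqrt{s-t}\,Z)|^2\bigr]\,ds\\
&\le T\mu^2w(x)^{2r}\|V\|_r^2\int_t^Te^{2\lambda(T-s)}\,ds
\le\frac{T\mu^2}{2\lambda}\,e^{2\lambda(T-t)}w(x)^{2r}\|V\|_r^2.
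\end{align*}
This proves the second bound, because $T\mu^2/(2\lambda)\le(\rho/B)^2$.
\end{proof}

If $\|V\|_r<\infty$, Fubini's theorem likewise gives
\begin{equation}\label{eq:meanS}
\E[(SV)(t,x)]=\int_t^T\E\bigl[V(s,x+\sqrt{s-t}\,Z)\bigr]\,ds.
\end{equation}
In particular, $\E[SV]$ is linear in $V$ and is the same for every choice of the
unused sample.

\subsection{Existence, uniqueness, and growth of the solution}

\begin{lemma}[The exact solution]\label{lem:sol}
Assume Setting~\ref{set:rec}. Then exactly one $u\in C([0,T]\times\R^d,\R)$
satisfies $\|u\|_p<\infty$ and
\begin{equation}\label{eq:fix}
u=\E[Gg+Sf(u)].
\end{equation}
Moreover, $\|u\|_p\le2\mu B$, and hence $|u(t,x)|\le2Rw(x)^p$ for all $t,x$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sol}]
The functions $v\in C([0,T]\times\R^d,\R)$ with $\|v\|_p<\infty$ form a Banach
space. For $v,v'$ in this space, $\Gamma v=\E[Gg+Sf(v)]$ is continuous by
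dominated convergence, and Lemma~\ref{lem:small} and \eqref{eq:data} give
$\|\Gamma0\|_p\le\mu B+\rho$ and $\|\Gamma v-\Gamma v'\|_p\le\rho\|v-v'\|_p$. By
Banach's fixed point theorem $\Gamma$ has a unique fixed point $u$, and
$\|u\|_p\le(\mu B+\rho)/(1-\rho)\le2\mu B$.
\end{proof}

\subsection{Geometric decay of the error}

\begin{lemma}[Error of the recursion]\label{lem:err}
Assume Setting~\ref{set:rec}, let $u$ be as in Lemma~\ref{lem:sol}, and put
$c=8mR^2$. Then $\|U_n-u\|_{pq}\le c\,m^{-n}$ for all $n\in\{0,\dots,N\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:err}]
Write $\|\cdot\|=\|\cdot\|_{pq}$ and $e_n=\|U_n-u\|$. By \eqref{eq:data} we have
$|\tg|\le2Bw^{pq}$ and $|\tf(0)|\le2B$. Lemmas~\ref{lem:small}
and~\ref{lem:sol} thus give $e_0\le2R\le c$ and
$e_1\le2\mu B+2\rho+e_0\le5R\le c/m$, and they show inductively that all $e_n$
are finite.

Let $n\in\N$. Since $A$ preserves expectations, the expectations in
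\eqref{eq:rec} telescope to $\E U_n=\E[G\tg+S\tf(U_{n-1})]$. Subtracting
\eqref{eq:fix} gives
\[
\E U_n-u=\E\Bigl[S\bigl(\tf(U_{n-1})-\tf(u)\bigr)
+S\bigl(\tf(u)-f(u)\bigr)+G(\tg-g)\Bigr].
\]
As $q\ge2$, we have $|\tf(u)-f(u)|\le B\delta(1+4R^2)w^{pq}$. So
Lemma~\ref{lem:small} bounds the bias by
\begin{equation}\label{eq:bias}
\|\E U_n-u\|\le\rho e_{n-1}+\rho\delta(1+4R^2)+\mu B\delta
\le\rho e_{n-1}+\frac{c\delta}4.
\end{equation}
At every point $(t,x)$ we have
$\operatorname{Var}(AU_n)=\operatorname{Var}(U_n)/M\le\E[|U_n-u|^2]/(2m)^2$.
Hence $\|AU_n-\E U_n\|\le e_n/(2m)$. This, \eqref{eq:rec}, \eqref{eq:bias}, and
Lemma~\ref{lem:small} show that
\begin{align*}
e_{n+1}&\le\|AU_n-\E U_n\|+\|\E U_n-u\|
+\bigl\|S\bigl(\tf(U_n)-\tf(U_{n-1})\bigr)\bigr\|\\
&\le\frac{e_n}{2m}+\frac{e_n+2e_{n-1}}{12m^2}+\frac{c\delta}4.
\end{align*}
If $n<N$ and the claim holds for $n-1$ and $n$, then $\delta\le m^{-(n+1)}$ and
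the right-hand side is at most
$(\frac12+\frac14+\frac14)\,c\,m^{-(n+1)}$. The claim follows by induction.
\end{proof}

\section{Deep neural network representations for the recursion}\label{sec:dnn}

\subsection{Compositions and sums of deep neural networks}

\begin{setting}[Network classes]\label{set:dnn}
Let $d\in\N$. For $H,K\in[1,\infty)$ let $\cN(H,K)$ be the set of functions
$\R^d\to\R$ realized by a DNN with at most $H$ hidden layers and width at most
$K$.
\end{setting}

Such a DNN has at most $(H+1)K(K+1)\le4HK^2$ parameters.

\begin{lemma}[Networks in series]\label{lem:ops}
Assume Setting~\ref{set:dnn}, let $H,K\in[1,\infty)$, $J\in\N$, and let
$\varphi_1,\dots,\varphi_J\in\cN(H,K)$.
\begin{enumerate}[(i)]
\item\label{it:comp} If $h\colon\R\to\R$ is realized by a DNN with one hidden
layer and width at most $K$, then $h\circ\varphi_1\in\cN(H+1,K)$.
\item\label{it:sum} If $a_j\in\R$ and $y_j\in\R^d$ for $1\le j\le J$, then
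$\sum_{j=1}^Ja_j\varphi_j(\cdot+y_j)\in\cN(JH,K+4d)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ops}]
To compose two DNNs, merge the last affine map of the inner one with the first
affine map of the outer one. The hidden layers of the result are those of the
inner DNN followed by those of the outer DNN. This proves \eqref{it:comp}.

For \eqref{it:sum}, give the DNN for $\varphi_j$ a further input $s\in\R$, absorb
$y_j$ into its first bias, and add to each hidden layer $2d+2\le4d$ neurons that
hold $x^+,(-x)^+,s^+,(-s)^+$. These values are nonnegative, so they can be copied
from layer to layer. Since $z=z^+-(-z)^+$, a suitable last affine map then
realizes $(x,s)\mapsto(x,s+a_j\varphi_j(x+y_j))$. Compose these $J$ DNNs, start
from $(x,0)$, and output the last coordinate.
\end{proof}

\subsection{Realizations of the recursion as deep neural networks}

\begin{lemma}[Size of the recursion]\label{lem:size}
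Assume Settings~\ref{set:rec} and~\ref{set:dnn}, let $H,K\in[1,\infty)$, and
suppose that $\tg\in\cN(H,K)$ and that $\tf$ is realized by a DNN with one hidden
layer and width at most $K$. Then for all $n\ge0$, all $t\in[0,T]$, and all
values of the samples,
\[
U_n(t,\cdot)\in\cN\bigl((3m)^{2n}H,\ K+4dn\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
The functions $U_0(t,\cdot)$ and $U_1(t,\cdot)$ have the form $a\tg(\cdot+y)+b$,
so they lie in $\cN(H,K)$. Suppose that the claim holds for $n-1$ and $n$, and
put $H_n=(3m)^{2n}H$. By \eqref{eq:rec} and Lemma~\ref{lem:ops}\eqref{it:comp},
$U_{n+1}(t,\cdot)$ is a linear combination of translates of $M+2$ functions in
$\cN(H_n+1,K+4dn)$. Since $(M+2)(H_n+1)\le(8m^2+4)H_n\le9m^2H_n$,
Lemma~\ref{lem:ops}\eqref{it:sum} gives the claim for $n+1$.
\end{proof}

\subsection{A shallow network for the nonlinearity}

\begin{lemma}[Interpolation]\label{lem:f}
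Let $B\in[1,\infty)$, $k\in\N$, and let $f\colon\R\to\R$ be $B$-Lipschitz. Then
some DNN with one hidden layer and width $2k^2+1$ realizes a $B$-Lipschitz
function $\tf\colon\R\to\R$ with $|\tf(y)-f(y)|\le B(1+y^2)/k$ for all $y\in\R$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:f}]
Let $\tf$ interpolate $f$ linearly between the nodes $j/k$,
$j\in\Z\cap[-k^2,k^2]$, and be constant on $(-\infty,-k]$ and on $[k,\infty)$.
Its slopes lie in $[-B,B]$, and $\tf(y)=f(-k)+\sum_ja_j(y-j/k)^+$, where $a_j$ is
the jump of the slope at $j/k$. If $|y|\le k$, then some node is within $1/(2k)$
of $y$, so the error is at most $B/k$. If $|y|>k$, the error is at most
$B(|y|-k)\le By^2/k$.
\end{proof}

\section{Deep neural network approximations for semilinear heat equations}
\label{sec:main}

\subsection{Approximation with explicit polynomial rates}

\begin{theorem}\label{thm:main}
Let $T,L,B,\beta\in[0,\infty)$, $p,\fp\in\N$, $q\in\N\cap[2,\infty)$,
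$\alpha\in[2,\infty)$, and let $f\colon\R\to\R$ be $L$-Lipschitz. For $d\in\N$
let $g_d\in C(\R^d,\R)$ and let $\nu_d$ be a Borel probability measure on $\R^d$
with $(\int_{\R^d}|y|^{2pq}\,\nu_d(dy))^{1/(2pq)}\le Bd^{\fp}$. For $d\in\N$,
$\eps\in(0,1]$ let $\fg_{d,\eps}\in\Nets$ satisfy
$\cR(\fg_{d,\eps})\in C(\R^d,\R)$ and, for all $x\in\R^d$,
\begin{gather*}
|\cR(\fg_{d,\eps})(x)|\le Bd^p(1+|x|)^p,\qquad
|g_d(x)-\cR(\fg_{d,\eps})(x)|\le\eps Bd^p(1+|x|)^{pq},\\
\cW(\fg_{d,\eps})\le Bd^p\eps^{-\alpha},\qquad
\cL(\fg_{d,\eps})\le Bd^p\eps^{-\beta}.
\end{gather*}
Then the following hold.
\begin{enumerate}[(i)]
\item\label{it:exist} For every $d\in\N$ there is a unique
$u_d\in C([0,T]\times\R^d,\R)$ such that
$\sup_{t,y}|u_d(t,y)|/(1+|y|^p)<\infty$ and such that, for all $s\in[0,T]$,
$x\in\R^d$ and every standard Brownian motion $\BM$ in $\R^d$ with continuous
paths,
\begin{equation}\label{eq:mild}
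u_d(s,x)=\E\Bigl[g_d(x+\BM_{T-s})
+\int_s^Tf\bigl(u_d(t,x+\BM_{t-s})\bigr)\,dt\Bigr].
\end{equation}
\item\label{it:approx} There are
$(\Psi_{d,\eps})_{d\in\N,\eps\in(0,1]}\subseteq\Nets$, $\eta\in(0,\infty)$, and
$(C_\gamma)_{\gamma\in(0,1]}\subseteq(0,\infty)$ such that for all $d\in\N$ and
$\eps,\gamma\in(0,1]$ we have $\cR(\Psi_{d,\eps})\in C(\R^d,\R)$,
\begin{equation}\label{eq:count}
\cP(\Psi_{d,\eps})\le C_\gamma d^\eta\eps^{-(2+2\alpha+\beta+\gamma)},
\end{equation}
and
\begin{equation}\label{eq:accuracy}
\Bigl[\int_{\R^d}|u_d(0,x)-\cR(\Psi_{d,\eps})(x)|^2\,\nu_d(dx)\Bigr]^{1/2}
\le\eps.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Enlarging $B$, we may assume that $B\ge\max\{3,L,|f(0)|\}$. Letting $\eps\to0$ in
the hypotheses gives $|g_d(x)|\le Bd^p(1+|x|)^p$. Since $w(x)\ge d(1+|x|)$,
Setting~\ref{set:rec} is in force for any $d,N\in\N$ and any integer $m\ge2$ if
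we take $g=g_d$, $\tg=\cR(\fg_{d,\delta})$, and $\tf$ from Lemma~\ref{lem:f} with
$k=m^N=1/\delta$. The growth condition in \eqref{it:exist} is equivalent to
$\|u_d\|_p<\infty$. Under this condition, \eqref{eq:mild} is equivalent to
\eqref{eq:fix} by \eqref{eq:meanS} and Fubini's theorem. So Lemma~\ref{lem:sol}
proves \eqref{it:exist}.

For \eqref{it:approx}, fix $d\in\N$ and $\eps,\gamma\in(0,1]$. Take
$m=\lceil9^{1/\gamma}\rceil$, let $c$ be as in Lemma~\ref{lem:err}, and put
$a=(\fp+1)pq$ and $D=c\,e^{\lambda T}(2B)^{pq}$. The number $D\ge1$ depends
neither on $d$ nor on $\eps$ nor on $N$. Choose the least $N\in\N$ for which
$\delta=m^{-N}$ satisfies $Dd^a\delta\le\eps$. Then
\begin{equation}\label{eq:delta}
1/\delta\le mDd^a/\eps.
\end{equation}
By Minkowski's inequality the $L^{2pq}(\nu_d)$-norm of $w$ is at most
$d(d+Bd^{\fp})\le2Bd^{\fp+1}$. Fubini's theorem and Lemma~\ref{lem:err} therefore
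give
\[
\E\int_{\R^d}|U_N(0,x)-u_d(0,x)|^2\,\nu_d(dx)
\le(c\,e^{\lambda T}\delta)^2\int_{\R^d}w^{2pq}\,d\nu_d
\le(Dd^a\delta)^2\le\eps^2.
\]
Fix values of the samples for which the integral on the left is at most $\eps^2$.

Put $H=Bd^p\delta^{-\beta}$ and $K=Bd^p\delta^{-\alpha}$. Then $\tg\in\cN(H,K)$
and $K\ge3k^2\ge\max\{2k^2+1,N\}$. Lemma~\ref{lem:size} thus shows that
$U_N(0,\cdot)\in\cN(9^N\delta^{-2}H,5dK)$. As
$9^N\le m^{\gamma N}=\delta^{-\gamma}$, this function is realized by a DNN with
at most
\[
4\delta^{-(2+\gamma)}H\,(5dK)^2
=100B^3d^{3p+2}\delta^{-(2+2\alpha+\beta+\gamma)}
\]
parameters. This DNN satisfies \eqref{eq:accuracy}, and by \eqref{eq:delta} it
satisfies \eqref{eq:count} with
\[
C_\gamma=100B^3(mD)^{3+2\alpha+\beta},\qquad \eta=3p+2+a(3+2\alpha+\beta).
\]
Finally, among all DNNs that realize a function $\R^d\to\R$ satisfying
\eqref{eq:accuracy}, let $\Psi_{d,\eps}$ be one with the fewest parameters. It
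does not depend on $\gamma$, and it satisfies \eqref{eq:count} for every
$\gamma\in(0,1]$.
\end{proof}

\subsection{Approximation of classical solutions with polynomial rates}

The following consequence is \cite[Corollary~4.2]{HJKN}.

\begin{corollary}\label{cor:general}
Let $T,\kappa,f,(g_d),(\fg_{d,\eps})$ be as in Theorem~\ref{thm:intro}. For
$d\in\N$ let $u_d\in C^{1,2}([0,T]\times\R^d,\R)$ grow at most polynomially and
satisfy $u_d(T,\cdot)=g_d$ and
\[
\partial_tu_d+\tfrac12\Delta_xu_d+f(u_d)=0\qquad\text{on }(0,T)\times\R^d.
\]
Then the conclusion of Theorem~\ref{thm:intro} holds with $u_d(0,x)$ in place of
$u_d(T,x)$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Let $\nu_d$ be the uniform distribution on $[0,1]^d$, so that $|y|\le\sqrt d$ on
its support. Every $\Phi\in\Nets$ satisfies
$\max\{\cL(\Phi),\cW(\Phi)\}\le\cP(\Phi)$. Hence the hypotheses of
Theorem~\ref{thm:main} hold with $q=2$, $\fp=1$, $B=\alpha=\beta=2\kappa+2$, and
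any integer $p\ge\kappa$. By uniqueness, the solution in
Theorem~\ref{thm:main}\eqref{it:exist} is the same for all these $p$.

For $s\in[0,T]$ and $x\in\R^d$, It\^o's formula shows that
\[
u_d(t,x+\BM_{t-s})+\int_s^tf\bigl(u_d(r,x+\BM_{r-s})\bigr)\,dr,
\qquad t\in[s,T],
\]
is a local martingale. It is dominated by a polynomial in
$\sup_{t\le T}|\BM_t|$, so it is a martingale. Thus $u_d$ satisfies
\eqref{eq:mild}. Taking $p$ at least as large as its growth exponent, we see that
$u_d$ is the solution in Theorem~\ref{thm:main}\eqref{it:exist}. The claim now
follows from Theorem~\ref{thm:main}\eqref{it:approx} with $p=\lceil\kappa\rceil$
and $\gamma=1$.
\end{proof}

\end{document}
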